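# Bandit Convex Optimization: A Proof by Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Levy showed that shrinking ellipsoidal exploration attains $\tilde O(\sqrt T)$ regret in Bandit Convex Optimization (BCO) with strongly convex and smooth losses. We give a short, self-contained proof of their theorem, for the same algorithm and step size. The gradient estimator is analyzed by pairing each sample with its mirror image, with no smoothed loss and no use of Stokes' theorem. Stability of the update follows from the monotonicity of one function of one variable.

## 1 Introduction

In BCO a learner repeatedly picks a point of a convex set and sees only the value of the current loss at that point. Hazan and Levy [5] gave an efficient algorithm with expected regret $\tilde O(\sqrt T)$ for strongly convex and smooth losses on a constrained set. This matches the lower bound of [11] in $T$, up to logarithmic factors.

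An analysis of this algorithm has two tasks. It must relate a single-point gradient estimate to the true loss, and it must show that the update is stable. The existing route to the first is Stokes' theorem, which identifies the mean of the estimate with a gradient averaged over a solid ellipsoid. The existing route to the second is an estimate from the theory of Newton's method.

We replace both tools by direct arguments. The mean of the estimate need not be computed, since only an upper bound in the direction of the comparator matters. A sample, its mirror image, the current iterate and the comparator form a trapezoid, and Jensen's inequality on its two diagonals gives that bound. For stability, self-concordance makes $\varphi'+\sqrt{\varphi''}$ nondecreasing along any line, and this bounds the curvature on the whole step at once.

| Step | Original proof [5] | Later arguments [7, 13] combined | This paper |
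|---|---|---|---|
| Estimator | Stokes' theorem, smoothed loss | Stokes' theorem, averaged gradient | **Reflection** |
| Passing to the true loss | Properties of the smoothed loss, noisy-gradient reduction | Tangent inequalities at an auxiliary random point | **Jensen's inequality** |
| Stability | Be-the-leader lemma, Newton decrement bound | The $r-\log(1+r)$ lower bound for self-concordant functions | **$\varphi'+\sqrt{\varphi''}$ is monotone** |

Table 1: Tools used in each analysis.

Every lemma is proved from the definitions, including two classical facts about barriers that [5] quotes.

Section 2 fixes the setting, and Section 3 treats the estimator. Section 4 states and proves the theorem, and Section 5 concludes. The lemmas are proved in Appendix A.

### 1.1 Prior work

Flaxman et al. [4] analyzed single-point estimates in BCO through Stokes' theorem. Abernethy et al. [1] introduced barrier regularization and exploration on the Dikin ellipsoid for linear losses, and Saha and Tewari [10] extended this to smooth losses. Shrinking the ellipsoid over time is the idea of [5]. Lattimore [6, Chapter 6] gives a textbook treatment based on an optimistically smoothed surrogate loss.

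The closest work is that of Lu et al. [7] on dueling feedback. Their per-round transfer lemma is the counterpart of our Lemma 5, and it already needs smoothness only on the decision set. They prove it from the sphere-to-ball (Stokes) identity, by applying smoothness and strong convexity at a random point inside the ellipsoid. Gradients at shifted points also appear in [3]. Tsai et al. [13] analyze follow-the-regularized-leader with self-concordant regularizers through the function $r-\log(1+r)$, and their stability constant is half of ours. Combining [7] with [13] gives the simplest earlier proof that we know of.

Several of our steps are standard. These are telescoping the minimum of the regularized objective [9], moving the comparator slightly inward [1, 4], and Lemma 3 with its proof [8]. Lemma 7 is a form of a classical suboptimality bound [8]. Our contribution is the proof of Lemma 5 through Lemma 4, and the proof of Lemma 7. Using an exchangeable pair in place of integration by parts is familiar from Stein's method [12].

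For general bounded convex losses, Bakhtiari et al. [2] obtain regret $\tilde O(n^{3/2}\sqrt T)$ by an online Newton method with restarts. That result concerns a different algorithm and does not imply the theorem proved here.

## 2 Setting and Background

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $u\sim\mathbb S$ for a uniformly random unit vector in $\mathbb R^n$. By symmetry, $\mathbf E[u]=0$ and $\mathbf E[(a^\top u)^2]=\|a\|^2/n$. Matrix square roots are symmetric and positive definite.

### 2.1 Bandit Convex Optimization

Let $\mathcal K\subset\mathbb R^n$ be compact and convex, with nonempty interior. An oblivious adversary fixes continuous losses $f_1,\dots,f_T:\mathcal K\to\mathbb R$. In round $t$ the player picks $y_t\in\mathcal K$ and observes $f_t(y_t)$. Set

$$\mathrm{Regret}_T(w)=\sum_{t=1}^T\big(f_t(y_t)-f_t(w)\big),\qquad \mathrm{Regret}_T=\max_{w\in\mathcal K}\mathrm{Regret}_T(w).$$

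### 2.2 Strong Convexity and Smoothness

**Definition 1.** A function $f:\mathcal K\to\mathbb R$ is *$\sigma$-strongly convex* if $f-\frac\sigma2\|\cdot\|^2$ is convex. It is *$\beta$-smooth* if $f-\frac\beta2\|\cdot\|^2$ is concave.

The gradient inequalities assumed in [5] say that these two functions lie above and below their tangent planes, respectively, so they imply Definition 1. The squared norm may be centered at any point, since recentering adds an affine function. Throughout, $\sigma>0$, and necessarily $\beta\ge\sigma$.

### 2.3 Self-Concordant Barriers

We state the definition used in [5], including its full-rank assumption, in terms of lines.

**Definition 2.** A $C^3$ function $\mathcal R:\mathrm{int}(\mathcal K)\to\mathbb R$ is a *$\nu$-self-concordant barrier* if it tends to infinity at the boundary of $\mathcal K$, and every restriction $\varphi(s)=\mathcal R(x+sd)$ with $d\ne0$ satisfies

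$$\varphi''>0,\qquad |\varphi'''|\le2(\varphi'')^{3/2},\qquad(\varphi')^2\le\nu\varphi''.\tag{1}$$

**Lemma 3.** *Let $x\in\mathrm{int}(\mathcal K)$.*

*(a) If $d^\top\nabla^2\mathcal R(x)\,d\le1$, then $x+d\in\mathcal K$.*

*(b) If $z\in\mathcal K$ and $0\le s<1$, then $\mathcal R(x+s(z-x))-\mathcal R(x)\le\nu\log\frac1{1-s}$.*

See Appendix A.1 for the proof.

## 3 Single Point Gradient Estimation by Reflection

The first lemma compares the increments of a function along the two parallel sides of a trapezoid.

**Lemma 4.** *Let $h$ be convex and $\beta$-smooth on $\mathcal K$. If $x,w,y,y'\in\mathcal K$ and $y-y'=\theta(w-x)$ with $\theta\ge0$, then*

$$h(y)-h(y')\le\theta\Big(h(w)-h(x)+\frac\beta2\|y-x\|^2\Big).$$

The proof is in Appendix A.2. The error term carries the factor $\theta$, so the lemma bounds the slope of $h$ along a chord however short the chord is. This lets it handle the very thin ellipsoids that occur near the boundary.

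Averaging over the chords of an ellipsoid that are parallel to $w-x$ gives all that we need to know about the estimator.

**Lemma 5.** *Let $f$ be $\sigma$-strongly convex and $\beta$-smooth on $\mathcal K$. Let $x\in\mathcal K$ and $B\succ0$ satisfy $x+B\mathbb S\subseteq\mathcal K$. Draw $u\sim\mathbb S$, and put $y=x+Bu$ and $g=nf(y)B^{-1}u$. Then for every $w\in\mathcal K$,*

$$\mathbf E\Big[f(y)+g^\top(w-x)+\frac\sigma2\|w-x\|^2\Big]\le f(w)+\beta\|B\|^2.$$

The proof is in Appendix A.3.

## 4 Main Result

**Theorem 6.** *Let $\mathcal R$ be a $\nu$-self-concordant barrier for $\mathcal K$. Suppose that each $f_t$ is $\sigma$-strongly convex and $\beta$-smooth on $\mathcal K$, with $|f_t|\le L$ there. For $T\ge3$, Algorithm 1 with $\eta=\sqrt{\frac{(\nu+2\beta/\sigma)\log T}{2n^2L^2T}}$ plays in $\mathcal K$ and satisfies*

$$\mathbf E[\mathrm{Regret}_T]\le2\sqrt2\,nL\sqrt{\Big(\nu+\frac{2\beta}\sigma\Big)T\log T}+2L.$$

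This implies Theorem 10 of [5], which has $4$ in place of $2\sqrt2$, has an additional term $\beta\,\mathrm{diam}(\mathcal K)^2/2$, and assumes $T/\log T\ge2(\nu+2\beta/\sigma)$. That assumption excludes $T=2$, and for $T=1$ the regret is at most $2L$. The constant $2\sqrt2$ is already implicit in the calculation of [5].

> **Algorithm 1** (Hazan and Levy [5], with their FTARL-$\sigma$ update written out)
>
> **Input:** $\eta>0$, $\sigma>0$, barrier $\mathcal R$. Set $\Phi_0=\mathcal R$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $x_t=\arg\min\Phi_{t-1}$ and $B_t=(\nabla^2\mathcal R(x_t)+\eta\sigma tI)^{-1/2}$.
> 2. Draw a fresh $u_t\sim\mathbb S$, play $y_t=x_t+B_tu_t$, and set $g_t=nf_t(y_t)B_t^{-1}u_t$.
> 3. Set $q_t(x)=g_t^\top(x-x_t)+\frac\sigma2\|x-x_t\|^2$ and $\Phi_t=\Phi_{t-1}+\eta q_t$.

The function $\Phi_t$ equals $\eta$ times the FTARL-$\sigma$ objective, up to an additive constant, so the iterates are those of [5].

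### 4.1 Analysis

We check at the end of this section that the algorithm is well defined and that $x_t+B_t\mathbb S\subseteq\mathcal K$. That check does not use the regret analysis.

The bound to be proved equals $4\eta n^2L^2T+2L$. Put $\lambda=\eta nL$. If $\lambda>1/2$, this exceeds the trivial bound $2LT$. So assume $\lambda\le1/2$, which is exactly the horizon condition of [5].

For a deterministic $w\in\mathrm{int}(\mathcal K)$, write

$$\mathrm{Regret}_T(w)=\underbrace{\sum_{t=1}^T\big(f_t(y_t)+q_t(w)-f_t(w)\big)}_{\text{exploration}}+\underbrace{\sum_{t=1}^T\big(-q_t(w)\big)}_{\text{exploitation}}.\tag{2}$$

#### 4.1.1 The Exploration Term

Condition on $u_1,\dots,u_{t-1}$ and apply Lemma 5. Since $\|B_t\|^2\le1/(\eta\sigma t)$ and $T\ge3$,

$$\sum_{t=1}^T\mathbf E\big[f_t(y_t)+q_t(w)-f_t(w)\big]\le\frac\beta{\eta\sigma}\sum_{t=1}^T\frac1t\le\frac{2\beta\log T}{\eta\sigma}.\tag{3}$$

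#### 4.1.2 The Exploitation Term

The minimum of the objective can fall only a little in each round.

**Lemma 7.** *If $\lambda\le1/2$, then $\min\Phi_t\ge\min\Phi_{t-1}-2\lambda^2$ for every $t$ and every outcome of the sampling.*

The proof is in Appendix A.4. Summing over $t$ gives

$$\mathcal R(w)+\eta\sum_{t=1}^Tq_t(w)=\Phi_T(w)\ge\mathcal R(x_1)-2\lambda^2T.\tag{4}$$

#### 4.1.3 Combining the Terms

Let $w^*$ minimize $\sum_tf_t$ over $\mathcal K$, and take $w=(1-\frac1T)w^*+\frac1Tx_1$. This point is interior and deterministic. Lemma 3(b) gives $\mathcal R(w)-\mathcal R(x_1)\le\nu\log T$. Convexity gives $f_t(w)-f_t(w^*)\le\frac1T\big(f_t(x_1)-f_t(w^*)\big)\le2L/T$. Hence, by (2)–(4),

$$\mathbf E[\mathrm{Regret}_T]\le\frac{(\nu+2\beta/\sigma)\log T}\eta+2\eta n^2L^2T+2L.$$

The choice of $\eta$ makes the first two terms equal, which gives the stated bound.

**Correctness:** Each $\Phi_{t-1}$ is strictly convex and tends to infinity at the boundary of the compact set $\mathcal K$. It therefore has a unique minimizer $x_t$, which is interior and satisfies $\nabla\Phi_{t-1}(x_t)=0$. Since $\nabla^2\mathcal R(x_t)\preceq B_t^{-2}$, Lemma 3(a) gives $x_t+B_t\mathbb S\subseteq\mathcal K$. The iterates depend continuously on $(u_1,\dots,u_T)$, which ranges over a compact set, so all expectations above exist. This completes the proof of Theorem 6. ∎

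## 5 Summary and open questions

The theorem of Hazan and Levy follows from two per-round inequalities. One comes from Jensen's inequality and a reflection, and the other from a monotone function on the segment between consecutive iterates. The losses are never differentiated, smoothed, or evaluated outside $\mathcal K$.

Newton-type methods for general convex losses, such as [2], estimate curvature as well as slope. We do not know whether a similar pairing of samples can shorten their analysis.

## A Proofs

### A.1 Proof of Lemma 3

(a) Suppose that $x+sd$ first meets the boundary at some $s=b<1$, and let $\varphi(s)=\mathcal R(x+sd)$. The function $(\varphi'')^{-1/2}$ is at least $1$ at $s=0$, and it is 1-Lipschitz by (1). So $\varphi''\le(1-b)^{-2}$ on $[0,b)$. Then $\varphi$ is bounded on $[0,b)$, which is impossible for a barrier.

(b) Assume $z\ne x$, and let $\varphi(s)=\mathcal R(x+s(z-x))$ and $\psi=e^{-\varphi/\nu}$. By (1), $\psi''=\nu^{-2}\big((\varphi')^2-\nu\varphi''\big)\psi\le0$. A positive concave function on $[0,1)$ satisfies $\psi(s)\ge(1-s)\psi(0)$. Now take logarithms. ∎

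### A.2 Proof of Lemma 4

The diagonals of the trapezoid meet at

$$p=\frac{y+\theta x}{1+\theta}=\frac{y'+\theta w}{1+\theta}.$$

The function $k=h-\frac\beta2\|\cdot-y\|^2$ is concave and lies below the convex function $h$. Therefore

$$k(y)+\theta k(x)\le(1+\theta)k(p)\le(1+\theta)h(p)\le h(y')+\theta h(w).$$

Substituting $k(y)=h(y)$ and $k(x)=h(x)-\frac\beta2\|y-x\|^2$ gives the claim. ∎

### A.3 Proof of Lemma 5

The function $h=f-\frac\sigma2\|\cdot-x\|^2$ is convex and $\beta$-smooth. Put

$$a=B^{-1}(w-x),\qquad c=h(w)-h(x)+\frac\beta2\|B\|^2.$$

We claim that

$$\mathbf E[g^\top(w-x)]=n\,\mathbf E[(a^\top u)f(y)]=n\,\mathbf E[(a^\top u)h(y)]\le c.\tag{5}$$

The first equality is the definition of $g$. The second holds because $f(y)-h(y)=\frac\sigma2\|Bu\|^2$ is even in $u$. The inequality is clear if $w=x$, so assume $a\ne0$.

Let $\theta=2a^\top u/\|a\|^2$, so that $u'=u-\theta a$ is the reflection of $u$ in the hyperplane $a^\perp$. The point $y'=x+Bu'$ lies in $\mathcal K$, and $y-y'=\theta(w-x)$. Both $y$ and $y'$ are within distance $\|B\|$ of $x$. Apply Lemma 4, exchanging $y$ and $y'$ if $\theta<0$, and multiply by $|\theta|$:

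$$\theta\big(h(y)-h(y')\big)\le c\,\theta^2.$$

The reflection preserves the law of $u$, exchanges $y$ with $y'$, and changes the sign of $\theta$. Taking expectations therefore gives

$$2\,\mathbf E[\theta h(y)]\le c\,\mathbf E[\theta^2]=\frac{4c}{n\|a\|^2}.$$

Multiplying by $n\|a\|^2/4$ proves (5).

Finally, Jensen's inequality for the concave function $f-\frac\beta2\|\cdot-x\|^2$ gives $\mathbf E[f(y)]\le f(x)+\frac\beta2\|B\|^2$. Add this to (5), and use $h(x)=f(x)$ and $h(w)=f(w)-\frac\sigma2\|w-x\|^2$. ∎

### A.4 Proof of Lemma 7

Since $q_t(x_t)=0$ and $x_t$ minimizes $\Phi_{t-1}$,

$$\Phi_t(x_t)=\min\Phi_{t-1},\qquad\nabla\Phi_t(x_t)=\eta g_t,\qquad\nabla^2\Phi_t(x_t)=B_t^{-2}.$$

Let $d=x_{t+1}-x_t$. If $d=0$ we are done. Otherwise put $\varphi(s)=\Phi_t(x_t+sd)$ and $r=\|B_t^{-1}d\|$. Then

$$\varphi''(0)=r^2,\qquad\varphi'(0)=\eta nf_t(y_t)\,u_t^\top B_t^{-1}d\ge-\lambda r.$$

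Adding a convex quadratic to $\mathcal R$ preserves the first two conditions in (1). Hence

$$\big(\varphi'+\sqrt{\varphi''}\big)'=\varphi''+\frac{\varphi'''}{2\sqrt{\varphi''}}\ge0.$$

Also $\varphi'\le0$ on $[0,1]$, because $\varphi$ is convex and is minimized at $1$. So for all $s\in[0,1]$,

$$\sqrt{\varphi''(s)}\ \ge\ \varphi'(s)+\sqrt{\varphi''(s)}\ \ge\ \varphi'(0)+r\ \ge\ \frac r2.$$

Taylor's theorem now gives

$$\min\Phi_t-\min\Phi_{t-1}=\varphi(1)-\varphi(0)\ge-\lambda r+\frac{r^2}8=\frac{(r-4\lambda)^2}8-2\lambda^2\ge-2\lambda^2.\qquad∎$$
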